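# Beating the Greedy Ratio by an Unbounded Term for Spanning Sets in Hypergraphs and Rational Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm approximates a minimum weight spanning set of a $k$-polymatroid within $H(k)=\ln k+O(1)$. For $k$-polymatroids given by subspaces of $\mathbb Q^n$, with nonnegative weights and $k$ large, we give a randomized polynomial time algorithm with expected ratio
$$\ln k-\tfrac1{32}\ln\ln\ln\ln k+O(1).$$
The same ratio follows for minimum weight connected spanning subhypergraphs of $(k+1)$-restricted hypergraphs. The algorithm samples from a Brascamp–Lieb relaxation and completes the sample greedily.

## 1 Introduction

In the weighted $k$-set cover problem, a finite set has to be covered as cheaply as possible by given subsets of size at most $k$. Chvátal [4] proved that the greedy algorithm has ratio $H(k)=\sum_{i\le k}1/i$. Building on the work of Feige [7], Trevisan [21] showed that a ratio of $\ln k-C\ln\ln k$ is NP-hard to achieve, for some constant $C$. The published algorithms we know of all stay within an additive constant of $H(k)$. For unit weights, Duh and Fürer [6] save $1/2$, and Fürer and Yu [8] save about $0.64$ for large $k$. For general weights, Hassin and Levin [15] save $\Omega(k^{-8})$, and Gupta, Lee and Li [12] save $\Omega((\log^2k)/k)$.

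A more general problem is to find a cheapest connected spanning subhypergraph. It is called $k$-MSS if the hypergraph is $k$-restricted, i.e., if all edges have at most $k$ vertices, and it arises in Steiner tree algorithms. Both $k$-set cover and $(k+1)$-MSS ask for a minimum spanning set of a $k$-polymatroid. The greedy ratio is still $H(k)$ in this generality. Wolsey [22] proved this by linear programming duality, and Baudis, Gröpl, Hougardy, Nierhoff and Prömel [1] proved it by basis exchanges.

In this paper we improve that ratio by a term that tends to infinity with $k$. We need the polymatroid to be given by a rational linear representation. Such representations exist for the applications in [1]: hypergraphs, set cover, and bar and joint structures with rational coordinates. The gain is asymptotic in $k$. We prove no improvement for polymatroids given only by an oracle, or represented only in positive characteristic.

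The algorithm samples from a fractional solution, stops earlier than usual, and repairs the result. This scheme is standard for covering problems; see Srinivasan [20]. The difficulty is that subspaces, unlike sets, do not consist of points that can be covered one at a time. We show that there is a time at which the projections onto the subspaces almost commute on the part of the space that is not yet spanned. Applying these projections in sequence produces an ordinary set system, in which we can bound the cost of the repair.

The relaxation uses the dimension conditions of Bennett, Carbery, Christ and Tao [2]. We treat it by adapting the reduction to operator scaling of Garg, Gurvits, Oliveira and Wigderson [9]. Joint measurement and sequential rounding of almost commuting operators are known from quantum information theory [16, 3]. Our final counting argument, which compares a random set system with a better behaved majorant, is in the spirit of transference arguments such as [5].

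Section 2 describes the problem and the relaxation. Section 3 states the algorithm and the theorem, and Section 4 contains the proof.

## 2 Rational Polymatroids and Applications

A *rational $k$-polymatroid* $(H,d)$ is given by bases of subspaces $V_h\subseteq\mathbb Q^n$, $h\in H$, of dimension at most $k$. Its dimension function is $d(X)=\dim\sum_{h\in X}V_h$. We assume $d(H)=n$ and $V_h\ne0$, and write $d(h\mid X)=d(X\cup\{h\})-d(X)$. A set $X$ is *spanning* if $d(X)=n$. Given $w:H\to\mathbb Q_{\ge0}$, let OPT be a spanning set of minimum weight. For a vector $z$ we write $w(z)=\sum_hw(h)z_h$.

For a connected hypergraph, let $V_h$ be spanned by the vectors $e_v-e_{v'}$ with $v,v'\in h$, inside the space of vectors with coordinate sum zero. Then $\dim V_h=|h|-1$, and the spanning sets are the edge sets of the connected spanning subhypergraphs. For set cover, take coordinate subspaces. For a bar and joint structure with joints in $\mathbb Q^k$, let $V_h$ be spanned by the $k$ velocity coordinates of joint $h$, regarded as linear forms on the space of infinitesimal motions. The spanning sets are then the sets of joints whose pinning leaves no such motion [19].

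Wolsey's relaxation has the constraints $\sum_hz_h\,d(h\mid X)\ge n-d(X)$ for $X\subseteq H$. It is too weak for our purpose. Let $k!$ divide $a$, put $n_j=\sum_{i=j}^ka/i$, and consider unit weights and the rational polymatroid $d(X)=\sum_{j\le k}\min\{|X|,n_j\}$. Its optimum is $n_1=H(k)a$. If the elements outside $X$ have $d(h\mid X)=j$, then $n-d(X)\le ja$. Hence $z_h=a/(|H|-n_1)$ is feasible, and the integrality gap approaches $H(k)$ as $|H|$ grows.

We use the representation to obtain more constraints. Let $M_h$ be a matrix whose rows form a basis of $V_h$. If $X$ is spanning, the map $v\mapsto(M_hv)_{h\in X}$ is injective. So the incidence vector of $X$ satisfies the *Brascamp–Lieb conditions*
$$\sum_{h\in H}z_h\dim(M_hU)\ \ge\ \dim U\qquad\text{for all subspaces }U\subseteq\mathbb Q^n. \tag{1}$$

## 3 The Algorithm

Throughout, $k$ is sufficiently large, and
$$m:=\big\lfloor(\ln\ln\ln k)^{1/32}\big\rfloor,\qquad t:=\ln(k/m).$$
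All constants in $O(\cdot)$ are absolute.

> SAMPLE AND COMPLETE $(H,d,w)$
>
> Compute the fractional solution $z$ of Lemma 3;
>
> Put each $h$ into $X$ independently with probability $\min\{1,\lceil t+1\rceil z_h\}$;
>
> While $d(X)<n$, add to $X$ an $h$ with $d(h\mid X)>0$ that minimizes $w(h)/d(h\mid X)$;
>
> Output $X$.

**Theorem 1.** *Let $k$ be sufficiently large, and let $(H,d)$ be a rational $k$-polymatroid with nonnegative rational weights. Then* SAMPLE AND COMPLETE *runs in time polynomial in $k$ and the input size. Its output* ALG *is always spanning, and*
$$\mathbb E\,w(\mathrm{ALG})\ \le\ \Big(\ln k-\tfrac1{32}\ln\ln\ln\ln k+O(1)\Big)\,w(\mathrm{OPT}).$$

**Corollary 2.** *For large $k$ and nonnegative rational weights, the same expected ratio can be achieved in randomized polynomial time for $(k+1)$-MSS, and for pinning a bar and joint structure with joints in $\mathbb Q^k$ against infinitesimal motions.*

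## 4 Analysis

We work over $\mathbb C$. Projections are orthogonal, $P^\perp=I-P$, and $\preceq$ is the semidefinite order. We use the inner product $\langle B,B'\rangle=\operatorname{tr}B^*B'$ and its norm $\|B\|$.

### 4.1 The fractional solution

**Lemma 3.** *One can compute in polynomial time a vector $z\ge0$ with $w(z)\le(1+2/k)\,w(\mathrm{OPT})$ and the following property. Put $x=(1+1/k)z$. After an invertible linear map has been applied to all the $V_h$, there are matrices $A_h$ with range in $V_h$ such that*
$$0\preceq A_h\preceq I,\qquad \operatorname{tr}A_h\le k,\qquad \sum_hx_hA_h=I. \tag{2}$$

The linear map and the $A_h$ are needed only in the analysis.

*Proof.* Let $\mathcal M$ be a finite family of rational square matrices. A subspace $U$ is *shrunk* if $\dim\sum_{M\in\mathcal M}MU<\dim U$. We use two known results.

* A deterministic polynomial time algorithm finds a rational shrunk subspace, or certifies that there is none even over $\mathbb C$ [17, Theorem 1.5].
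* If there is none, then $\mathcal M$ can be scaled arbitrarily close to doubly stochastic [13, 10]. Thus for each $\eta\in(0,1)$ there is $Z\succ0$ with $T:=\sum MZM^*\succ0$ and $\sum M^*T^{-1}M\succeq(1-\eta)Z^{-1}$.

We first describe a test for a vector $z_h=n_h/N$ with integers $0\le n_h\le N$. Let $\beta=\sum n_h\dim V_h$. If $\beta<Nn$, then $U=\mathbb Q^n$ violates (1). Otherwise let $\mathcal M$ consist of the following maps
$$(\mathbb Q^n)^N\oplus\mathbb Q^{\beta-Nn}\ \longrightarrow\ \bigoplus_h(\mathbb Q^{\dim V_h})^{n_h}.$$
For each $h$, each copy of $\mathbb Q^n$ and each of the $n_h$ target summands belonging to $h$, take the map with the single nonzero block $M_h$ in that position. Also take all matrix units in the last $\beta-Nn$ columns.

A shrunk subspace $U'$ lies in $(\mathbb Q^n)^N$, since otherwise its images span the whole target. If $U$ is the sum of its $N$ coordinate projections, then $\sum n_h\dim(M_hU)<\dim U'\le N\dim U$. So we obtain a violated constraint (1).

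If there is no shrunk subspace, we *accept* $z$. In that case choose $Z$ with $1-\eta=(1+1/k)^{-1}$. Let $Z_0$ be its leading $Nn\times Nn$ block, and let $S$ be the sum of the $N$ diagonal blocks of $Z_0$. Then $T$ dominates the block diagonal matrix with blocks $M_hSM_h^*$. Put $G=\sum n_hM_h^*(M_hSM_h^*)^{-1}M_h$. The leading block of $Z^{-1}$ dominates $Z_0^{-1}$, so comparing leading blocks gives $I_N\otimes G\succeq(1-\eta)Z_0^{-1}$. Inverting and summing the diagonal blocks gives $S\succeq(1-\eta)NG^{-1}$. This says that $\Sigma:=\sum x_hP_h\succeq I$, where $P_h$ is the projection onto $S^{1/2}V_h$. The matrices $A_h=\Sigma^{-1/2}P_h\Sigma^{-1/2}$ satisfy (2).

It remains to find a cheap accepted vector. Let $w_0\le k\,w(\mathrm{OPT})$ be the weight of the greedy solution. Discard the elements heavier than $w_0$, giving them $z_h=0$ and $A_h=0$. Let $N$ be the least power of two with $N\ge k^2|H|$. For $j=1,\dots,k^2$ run the ellipsoid method [11] on the polytope defined by (1), $z\in[0,1]^H$ and $w(z)\le jw_0/k^2$. The coefficients in (1) are integers between $0$ and $n$.

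Given a point that satisfies the explicit constraints, round it up to multiples of $1/N$ and test it. A constraint (1) violated after rounding was also violated before. We stop at the first accepted vector. This happens at the latest when $jw_0/k^2\ge w(\mathrm{OPT})$, because the polytope is then nonempty. The accepted vector has weight at most $w(\mathrm{OPT})+2w_0/k^2$. ∎

### 4.2 The cost of the greedy phase

Let each $h$ arrive according to an independent Poisson process of rate $x_h$. Let $Q_b$ be the projection onto the common kernel of the $A_h$ that have arrived by time $b$. The following is our main estimate.

**Proposition 4.** *Assume (2). Let $c_h\ge1$ and $L:=\sum_hx_h\sqrt{c_h}$. If a random projection $Y$ always satisfies $Y\preceq Q_t$ and $\operatorname{tr}(YA_h)\le c_h$ for all $h$, then $\mathbb E\operatorname{tr}Y=O(L)$.*

*Proof of Theorem 1.* The sample has expected weight at most $(t+2)w(z)$. Since $tx_h\le(t+1)z_h$, we can couple it so that it contains all arrivals up to time $t$.

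The prices $w(h)/d(h\mid X)$ paid in the greedy phase are nondecreasing, by submodularity. For $p>0$ let $X^p$ consist of the sample and the elements bought at price at most $p$. Let $Y_p$ be the projection onto $(\sum_{h\in X^p}V_h)^\perp$. The greedy phase costs $\int_0^\infty\operatorname{tr}Y_p\,dp$.

For each $h$, the integer $d(h\mid X^p)=\dim(Y_pV_h)$ is zero or less than $w(h)/p$, and it is at least $\operatorname{tr}(Y_pA_h)$. In particular, the range of $Y_p$ is orthogonal to all $V_h$ with $w(h)\le p$. Compress the $A_h$ with $w(h)>p$ to the common orthogonal complement of these subspaces. This preserves (2), so Proposition 4 applies with $c_h=w(h)/p$. The expected cost of the greedy phase is therefore
$$O\Big(\sum_hx_h\int_0^{w(h)}\sqrt{w(h)/p}\;dp\Big)=O(w(x)).$$
Altogether $\mathbb E\,w(\mathrm{ALG})\le(\ln k-\ln m+O(1))\,w(\mathrm{OPT})$. ∎

The rest of the paper proves Proposition 4. We may assume that all $x_h>0$. By choosing $Y$ of maximum trace, we may also assume that $Y$ is a function of $Q_t$.

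### 4.3 Choosing two times

For a projection $P$, let $R_h(P)$ be the projection onto the range of $PA_hP$. An arrival of $h$ replaces $P$ by $P-R_h(P)$. Since $R_h(P)\succeq PA_hP$, we have $\sum x_hR_h(P)\succeq P$. So if the process is started at any projection $P$ and run for time $b$, the result $P_b$ satisfies
$$\mathbb E\,P_b\preceq e^{-b}P. \tag{3}$$
We measure the slack by
$$\gamma(P):=\sum_hx_h\operatorname{tr}\big(R_h(P)-PA_hP\big)=\sum_hx_h\operatorname{tr}R_h(P)-\operatorname{tr}P .$$

By (3), $W_h(b):=e^b\operatorname{tr}(Q_bA_h)/k$ is a nonnegative supermartingale with $W_h(0)\le1$. An arrival of $g$ multiplies it by $1-\alpha_{hg}$, where $\alpha_{hg}=\operatorname{tr}(R_g(Q_b)A_h)/\operatorname{tr}(Q_bA_h)$. Terms with $W_h=0$ are omitted below. From $\sum_gx_g\alpha_{hg}\ge1$ and $\sqrt{1-\alpha}\le1-\alpha/2-\alpha^2/8$ we get
$$\frac d{db}\mathbb E\sum_hx_hW_h=-\frac{e^b}k\,\mathbb E\gamma(Q_b),\qquad
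\frac d{db}\mathbb E\sum_hx_h\sqrt{W_h}\le-\frac18\,\mathbb E\sum_{h,g}x_hx_g\sqrt{W_h}\,\alpha_{hg}^2 . \tag{4}$$
Thus $\Phi(b):=\mathbb E\sum_hx_h(W_h+\sqrt{W_h})$ is nonincreasing, with values in $[0,2L]$. Put $\phi=-\Phi'$.

Let $s_0=m$ and $s_{j+1}=s_j^{m^4}$. For $j\le2m^{31}$ we have $\ln\ln s_j\le m^{32}-1\le\ln\ln t$, so $s_j\le t$. Hence there are consecutive terms $s=s_j$ and $\tau=s_{j+1}\le t$ with
$$\Phi(t-\tau)-\Phi(t-s)\le\varepsilon L,\qquad\varepsilon:=m^{-31}.$$
Put $b_1=t-s$. The integral of
$$\phi(b)+\phi(b+1)+\phi\Big(\frac{b+b_1}2\Big)+\int_b^{b+1}\phi$$
over $b\in[t-\tau,b_1-1]$ is at most $5\varepsilon L$. Fix a point $b_0$ of this interval at which the expression is at most $L/\tau$. Our remaining parameters are
$$k'=ke^{-b_0},\quad q=e^{b_0-b_1},\quad u=qk'=me^s,\quad r=m^3,\quad\Lambda=s^{48r}. \tag{5}$$
Note that $s\ge m$ and $\tau\ge\Lambda^4$.

**From now on we work in the range of $Q_{b_0}$.** We write $I$ for its identity and $A_h$ for the compressed matrices, which still satisfy (2). The symbol $\mathbb E_0$ denotes expectation given the arrivals up to $b_0$, while $\mathbb E$ averages over these too. In particular $\mathbb E\operatorname{tr}A_h\le k'$ and $\mathbb E\operatorname{tr}I\le k'L$. Put
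$$Q=Q_{b_1},\qquad Q'=Q_{b_0+1},\qquad Q''=Q_{(b_0+b_1)/2},\qquad H_0=\{h:\operatorname{tr}A_h\le m^2k'\}.$$
The choice of the two times and (4) give
$$\mathbb E\gamma(I),\ \mathbb E\gamma(Q')\le k'L/\tau,\qquad\mathbb E\gamma(Q'')\le\sqrt q\,k'L/\tau, \tag{6}$$
$$\mathbb E\operatorname{tr}(I-eQ')\le k'L/\tau,\qquad\mathbb E\operatorname{tr}(qI-Q)\le\varepsilon uL, \tag{7}$$
$$\mathbb E\sum_{h\in H_0}\sum_gx_hx_g\big(\operatorname{tr}R_g(I)A_h\big)^2\le8m^3k'^2L/\tau, \tag{8}$$
$$\mathbb E\sum_{h\in H_0}x_h\Big(\sqrt{q\operatorname{tr}A_h}-\sqrt{\operatorname{tr}QA_h}\Big)^2\le2m\varepsilon uL. \tag{9}$$
For (8) we used $W_h(b_0)^2\le m^3\sqrt{W_h(b_0)}$ on $H_0$. For (9) we used the supermartingale inequality
$$\mathbb E_0\Big(\sqrt{W_h(b_0)}-\sqrt{W_h(b_1)}\Big)^2\le2\sqrt{W_h(b_0)}\Big(\sqrt{W_h(b_0)}-\mathbb E_0\sqrt{W_h(b_1)}\Big).$$

### 4.4 Commutators

For $\omega=(h,\theta)\in H\times(0,1)$, let $\Pi_\omega$ be the spectral projection of $A_h$ for the eigenvalues above $\theta$. We abbreviate $\sum_hx_h\int_0^1d\theta$ to $\int d\omega$. Then $\int_0^1\Pi_{h,\theta}\,d\theta=A_h$ and $\int\Pi_\omega\,d\omega=I$. For a matrix $B$ define
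$$\mathcal LB=2B-2\int\Pi_\omega B\Pi_\omega\,d\omega,\qquad\mathcal D(B)=\langle B,\mathcal LB\rangle=\int\|[\Pi_\omega,B]\|^2\,d\omega .$$
The operator $\mathcal L$ is positive semidefinite, and $\mathcal LI=0$. For every $B$ and every projection $P$,
$$\mathcal D(B)\le2\|B\|^2,\qquad\mathcal D(P)\le2\gamma(P). \tag{10}$$
The first bound follows from the definition of $\mathcal L$. For the second, use $\|[\Pi,P]\|^2=2\operatorname{tr}P\Pi-2\|P\Pi P\|^2$. By convexity, the average over $\theta$ is at most $2\operatorname{tr}\big(PA_hP-(PA_hP)^2\big)\le2\operatorname{tr}(R_h(P)-PA_hP)$.

**Lemma 5.** (a) *The expectations of $\int\mathcal D(\Pi_\omega)\,d\omega$ and $\int\|\Pi_\omega-A_h^{1/2}\|^2\,d\omega$ are $O(k'L/\tau)$.*

(b) *There is a matrix $\tilde Q$, determined by the arrivals up to $b_1$, with*
$$\mathbb E\|\tilde Q-Q\|^2\le\varepsilon uL,\qquad\mathbb E\,\mathcal D(\tilde Q)\le8uL/\tau,\qquad\mathbb E_0\tilde Q\tilde Q^*\preceq qI,\qquad\mathbb E_0\tilde Q^*\tilde Q\preceq qI .$$

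*Proof.* (a) A nonzero eigenvalue $\lambda$ of $A_h$ contributes $\lambda(1-\lambda)$ to $\int_0^1\|\Pi_{h,\theta}-A_h\|^2d\theta$, and at most twice this to $\int_0^1\|\Pi_{h,\theta}-A_h^{1/2}\|^2d\theta$. Hence
$$\int\|\Pi_\omega-A_h\|^2d\omega\le\gamma(I),\qquad\int\|\Pi_\omega-A_h^{1/2}\|^2d\omega\le2\gamma(I).$$
With (6), this proves the second claim.

Let $G_h=\mathbb E_0R_h(Q')$ and $\bar Q=\mathbb E_0Q'$. Let $n_h$ now count the arrivals of $h$ in $(b_0,b_0+1]$. The variables $(n_h-x_h)/\sqrt{x_h}$ are orthonormal. The Poisson identity $\mathbb E[n_hf(n_h)]=x_h\mathbb Ef(n_h+1)$ gives $\mathbb E_0[(n_h-x_h)Q']=-x_hG_h$. Bessel's inequality for the seminorm $\sqrt{\mathcal D}$ therefore yields
$$\sum_hx_h\mathcal D(G_h)\le\mathbb E_0\mathcal D(Q')\le2\,\mathbb E_0\gamma(Q').$$

For $R=R_h(Q')$ we have $Q'A_h=RA_h$, so $\|R-Q'A_h\|^2\le\operatorname{tr}R(I-A_h)$. By convexity,
$$\sum_hx_h\|G_h-\bar QA_h\|^2\le\mathbb E_0\gamma(Q').$$
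Since $0\preceq I-e\bar Q\preceq I$ and $\sum x_hA_h^2\preceq I$, we also have $\sum x_h\|(I-e\bar Q)A_h\|^2\le\operatorname{tr}(I-e\bar Q)$. Now apply (6), (7) and (10) to the four terms of
$$\Pi_\omega=eG_h+e(\bar QA_h-G_h)+(I-e\bar Q)A_h+(\Pi_\omega-A_h).$$

(b) Let $P_1$ and $P_2$ be the projections onto the common kernels of the arrivals in the first and second half of $(b_0,b_1]$. Under $\mathbb E_0$ they are independent copies of $Q''$, with mean at most $\sqrt q\,I$. Put $\tilde Q=P_1P_2$. The last two claims follow directly. The first follows from $\|\tilde Q-Q\|^2=\operatorname{tr}P_1P_2-\operatorname{tr}Q$ and (7). Finally, $[\Pi,\tilde Q]=[\Pi,P_1]P_2+P_1[\Pi,P_2]$ gives $\mathbb E\mathcal D(\tilde Q)\le4\sqrt q\,\mathbb E\mathcal D(Q'')\le8uL/\tau$. ∎

### 4.5 From subspaces to a set system

Let $\Gamma$ be a Poisson process of intensity $d\omega\,d\sigma$ on $H\times(0,1)\times[0,\Lambda]$, independent of the arrivals up to $b_1$. Its *points* $i=(h,\theta,\sigma)$ are ordered by their *position* $\sigma$. We write $h(i)$, $\Pi_i$, $A_i$, $c_i$ for the data belonging to $i$. Sums over points are evaluated by the Mecke formula [18]: the expected sum over tuples of distinct points is the integral, against the intensity, of the expected summand when these points are added to $\Gamma$.

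Declare each point *drawn*, independently, with probability $\pi=1-e^{-s/\Lambda}$. Then $s':=\pi\Lambda$ lies in $[s-1,s]$. We use the elements $h(i)$ of the drawn points as the arrivals in $(b_1,b_1+s']$, which has the correct distribution. Consequently $\Pi_iY=0$ for every drawn $i$. Conditioning on $\Gamma$ will not reveal which points are drawn.

A *label* is a subset $\ell\subseteq\Gamma$. It is *alive* if it contains no drawn point, and *normal* if $\big||\ell|-\Lambda\big|\le\Lambda/s$. A normal label is alive with probability $e^{-s|\ell|/\Lambda}\le e^{1-s}$. Let $K_\ell$ be the product of the factors $\Pi_i$ for $i\in\ell$ and $\Pi_i^\perp$ for $i\notin\ell$, with earlier points acting first. Then $\sum K_\ell^*K_\ell=\sum K_\ell K_\ell^*=I$.

The same construction applies to the points in any interval of positions, in either order. For an interval of length $\sigma$ and $0\le\lambda\le1$,
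$$\mathbb E_0\sum_\ell\lambda^{|\ell|}K_\ell BK_\ell^*=e^{-(1-\lambda)\sigma}\exp\Big(-\frac{1+\lambda}2\,\sigma\mathcal L\Big)B. \tag{11}$$
Indeed, the sum arises by composing a Poisson number of independent maps $B\mapsto\lambda\Pi_iB\Pi_i+\Pi_i^\perp B\Pi_i^\perp$. Its mean is thus given by the semigroup with generator
$$B\mapsto\int\big(\lambda\Pi_\omega B\Pi_\omega+\Pi_\omega^\perp B\Pi_\omega^\perp-B\big)\,d\omega=-(1-\lambda)B-\frac{1+\lambda}2\mathcal LB .$$
Let $\Pi$ be a projection and $\sigma\le\Lambda$. From (11), $\mathcal LI=0$ and $1-e^{-v}\le v$ we obtain
$$\mathbb E_0\sum_\ell\lambda^{|\ell|}\|\Pi K_\ell\Pi^\perp\|^2\le e^{-(1-\lambda)\sigma}\Lambda\,\mathcal D(\Pi). \tag{12}$$
The same holds with $\Pi$ and $\Pi^\perp$ exchanged.

Let $J$ be the isometry $v\mapsto(K_\ell v)_{\ell\subseteq\Gamma}$, and let $E_i$ be the projection onto the summands with $i\in\ell$. Put
$$\Delta_i=E_iJ-J\Pi_i,\qquad N_i=E_iJ-JA_i^{1/2}.$$
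Summing out the later points gives $\|\Delta_i\|^2=\sum_{\ell'}\big(\|\Pi_iK_{\ell'}\Pi_i^\perp\|^2+\|\Pi_i^\perp K_{\ell'}\Pi_i\|^2\big)$, where $\ell'$ and $K_{\ell'}$ refer only to the points before $i$. By (12) with $\lambda=1$ and Lemma 5(a),
$$\mathbb E\sum_i\big(\|\Delta_i\|^2+\|N_i\|^2\big)=O(\Lambda^2k'L/\tau). \tag{13}$$

Give each label the weights $a_\ell=\|K_\ell Q\|^2$ and $\bar a_\ell=q\|K_\ell\|^2$. For any weights on labels we use the notation $a(i)=\sum_{\ell\ni i}a_\ell$. We have $\mathbb E_0[a_\ell\mid\Gamma]\le\bar a_\ell$ by (3), and $\bar a(i)=q\operatorname{tr}\Pi_i$. So for every fixed $f:H\to\mathbb R_{\ge0}$,
$$\mathbb E\sum_if(h(i))\,a(i)\le\mathbb E\sum_if(h(i))\,\bar a(i)\le u\Lambda\sum_hx_hf(h). \tag{14}$$
Our set system is
$$\mathcal F:=\{\ell:\ \ell\text{ is normal and }a_\ell\ge1/2\}.$$
It does not depend on which points are drawn. The next lemma transfers $Y$ to $\mathcal F$.

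**Lemma 6.** *There are random numbers $0\le y_\ell\le a_\ell$, vanishing unless $\ell$ is an alive member of $\mathcal F$, such that $y(i)\le4c_i$ for all $i$, and*
$$\mathbb E\operatorname{tr}Y\le\mathbb E\sum_\ell y_\ell+O(L).$$

*Proof.* Start with $y_\ell=\|K_\ell Y\|^2\le a_\ell$. These numbers sum to $\operatorname{tr}Y$. We set four groups of them to zero, and show that each group has expected mass $O(L)$.

*Labels that are not alive.* Classify these by their first drawn point $i$, at position $\sigma$. The mass of this class is $\sum_{\ell'}\|\Pi_iK_{\ell'}Y\|^2$, where $\ell'$ runs over the alive sets of points before $i$. Start the process of (3) at $\Pi_i^\perp$, and feed it the arrivals in $(b_0,b_1]$ and the drawn points after $i$. The resulting projection dominates $Y$. Given $i$ and the earlier points, its mean under $\mathbb E_0$ is at most $qe^{-\pi(\Lambda-\sigma)}\Pi_i^\perp$. By (12) with $\lambda=1-\pi$, the class has expected mass at most $qe^{-s'}\Lambda\mathcal D(\Pi_i)$. Summing over the drawn points and using Lemma 5(a) gives $O(s\Lambda mL/\tau)$.

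*Alive labels that are not normal.* Comparing coefficients in (11) with $B=I$ shows that the alive labels of size $j$ have expected mass at most $uLe^{-s'}\Pr[\mathrm{Poisson}(\Lambda-s')=j]$. Chebyshev's inequality bounds the total by $O(ms^2L/\Lambda)$.

*Alive normal labels with $a_\ell<1/2$.* For a matrix with blocks indexed by pairs of labels, let $\operatorname{off}(\cdot)$ delete the diagonal blocks. Since $JQJ^*$ is a projection,
$$\|\operatorname{off}(JQJ^*)\|^2=\sum_\ell\big(a_\ell-\|K_\ell QK_\ell^*\|^2\big)\ge\frac12\sum_{a_\ell<1/2}a_\ell .$$
Here we used $\|K_\ell QK_\ell^*\|^2\le\min\{a_\ell,a_\ell^2\}$. Distinct labels differ in some point, so $\|\operatorname{off}(B)\|^2\le\sum_i\|[E_i,B]\|^2$ for every $B$. Moreover,
$$[E_i,J\tilde QJ^*]=J[\Pi_i,\tilde Q]J^*+\Delta_i\tilde QJ^*-J\tilde Q\Delta_i^* .$$
Lemma 5(b) and (13) now give $\mathbb E\|\operatorname{off}(JQJ^*)\|^2=O((\varepsilon+\Lambda^2/\tau)uL)$. A normal label is alive with probability at most $e^{1-s}$, so this group has expected mass $O((\varepsilon+\Lambda^2/\tau)mL)$.

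*Labels through a point that still has $y(i)>4c_i$.* Let $\eta_i$ be the squared norm of the part of $N_iQ$ in the summands of alive normal labels. From $E_iJY=JA_i^{1/2}Y+N_iY$ we get $\sqrt{y(i)}\le\sqrt{c_i}+\sqrt{\eta_i}$. So $y(i)>4c_i$ implies $y(i)\le4\eta_i$. By (3) and (13), the expected mass of this group is at most
$$4\,\mathbb E\sum_i\eta_i\le4e^{1-s}q\,\mathbb E\sum_i\|N_i\|^2=O(\Lambda^2mL/\tau).\qquad∎$$

Call two labels, possibly equal, *related at $i$* if their intersection contains $i$ and at least one other point. Let $\rho_i$ be the number of ordered pairs in $\mathcal F$ that are related at $i$. Put
$$\Gamma_1=\{i:\ h(i)\in H_0,\ \bar a(i)\le m^2u\},\qquad\Gamma_0=\{i\in\Gamma_1:\ a(i)\le m^2u,\ c_i\le m^2\}.$$

**Lemma 7.** $\ \mathbb E\sum_{i\in\Gamma_0}\sqrt{\rho_i}=O(m^{-5}e^s\Lambda L)$.

*Proof.* Let $S_i$ and $\bar S_i$ be the sums of $a_\ell a_{\ell'}$ and of $\bar a_\ell\bar a_{\ell'}$ over all ordered pairs of labels related at $i$. Then $\rho_i\le4S_i$. We first bound $\bar S_i$, and then compare $S_i$ with it.

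For $j\ne i$ we have $\sum_{\ell\ni i,j}\bar a_\ell=q\operatorname{tr}(\Pi_jT)$. Here $T$ arises from $\Pi_i$ by applying the maps $B\mapsto\Pi B\Pi+\Pi^\perp B\Pi^\perp$ of the points between $i$ and $j$, starting next to $i$. (If $j$ precedes $i$, this uses that the maps are self-adjoint.) Thus $0\preceq T\preceq I$ and $\operatorname{tr}T=\operatorname{tr}\Pi_i$, and $T$ depends on $j$ only through its position. Also
$$\|T^{1/2}-\Pi_i\|^2\le2\operatorname{tr}(\Pi_i^\perp T),$$
and by (12) the right side has mean at most $2\Lambda\mathcal D(\Pi_i)$ given $i$ and $j$.

Let $G=T^{1/2}-A_i^{1/2}$. For $i\in\Gamma_1$ we have $\|G\|^2\le4m^2k'$, and hence
$$(\operatorname{tr}\Pi_jT)^2=\|\Pi_jT^{1/2}\|^4\le8\big(\operatorname{tr}R_{h(j)}(I)A_i\big)^2+32m^2k'\,\|\Pi_jG\|^2 .$$
Sum over $i$ and $j$, using $\int\|\Pi_\omega G\|^2d\omega=\|G\|^2$, (8) and Lemma 5(a). Since $\bar S_i\le\sum_{j\ne i}(\sum_{\ell\ni i,j}\bar a_\ell)^2$, we obtain
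$$\mathbb E\sum_{i\in\Gamma_1}\bar S_i=O(m^3\Lambda^3u^2L/\tau). \tag{15}$$

Next, $\sqrt{a(i)}=\|E_iJQ\|$ is within $\|N_iQ\|$ of $\sqrt{\operatorname{tr}QA_i}$, and $\sqrt{\bar a(i)}$ is within $\sqrt q\,\|N_i\|$ of $\sqrt{q\operatorname{tr}A_i}$. By (9) and (13),
$$\mathbb E\sum_{i\in\Gamma_1}\Big(\sqrt{\bar a(i)}-\sqrt{a(i)}\Big)^2=O(m\varepsilon u\Lambda L).$$
Put $\delta_i=\mathbb E_0[(\bar a(i)-a(i))^+\mid\Gamma]$. On $\Gamma_1$ we have $(\bar a(i)-a(i))^+\le2m\sqrt u\,|\sqrt{\bar a(i)}-\sqrt{a(i)}|$. Cauchy–Schwarz and $\mathbb E|\Gamma|\le\Lambda L$ give
$$\mathbb E\sum_{i\in\Gamma_1}\delta_i=O(m^{3/2}\varepsilon^{1/2}u\Lambda L)=O(m^{-14}u\Lambda L). \tag{16}$$

Now condition on $\Gamma$ and on the arrivals up to $b_0$, and fix $i\in\Gamma_1$. Expectations in this paragraph are conditional. For $\ell\ni i$, let $v_\ell$ and $\bar v_\ell$ be the total $a$-weight and $\bar a$-weight of the labels related to $\ell$ at $i$. Put
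$$g_\ell=\Big(\bar a(i)-\sum_{\ell':\,\ell'\cap\ell=\{i\}}a_{\ell'}\Big)^+=\big(\bar a(i)-a(i)+v_\ell\big)^+ .$$
As functions of the arrivals in $(b_0,b_1]$, $a_\ell$ is decreasing and $g_\ell$ is increasing. By Harris' inequality [14], such functions of independent variables are nonpositively correlated. Hence $\mathbb E[a_\ell g_\ell]\le\bar a_\ell(\delta_i+\bar v_\ell)$. Furthermore $v_\ell\le g_\ell+(a(i)-\bar a(i))^+$, and the last term has mean at most $\delta_i$ because $\mathbb E\,a(i)\le\bar a(i)$. As $S_i=\sum_{\ell\ni i}a_\ell v_\ell$, it follows that
$$\mathbb E\big[S_i\,\mathbf 1_{a(i)\le m^2u}\big]\le\bar S_i+2m^2u\,\delta_i .$$

With (15) and (16) this gives $\mathbb E\sum_{i\in\Gamma_0}\rho_i=O(m^{-12}u^2\Lambda L)$. The lemma follows from Cauchy–Schwarz and $u=me^s$. ∎

### 4.6 Sampling in a set system

The last lemma involves no linear algebra. In it the set system is fixed.

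**Lemma 8.** *Let $\mathcal F$ be a family of normal subsets of a finite set $\Gamma$, whose points are drawn independently with probability $\pi$. Let $c_i\ge1$ and $\nu_i\ge e^{1-s}|\{\ell\in\mathcal F:i\in\ell\}|$. Let $y_\ell\ge0$, $\ell\in\mathcal F$, be random numbers that vanish unless $\ell$ is alive, with $y(i)\le4c_i$ and $\mathbb Ey(i)\le\nu_i$ for all $i$. If $c_i\le m^2$ and $\nu_i\le s^4$ on $\Gamma_0\subseteq\Gamma$, then*
$$\mathbb E\sum_{i\in\Gamma_0}y(i)=O\Big(|\Gamma_0|+\frac1m\sum_{i\in\Gamma}\nu_i\sqrt{c_i}+m^5e^{-s}\sum_{i\in\Gamma_0}\sqrt{\rho_i}\Big).$$

*Proof.* Let $\mu_\ell=e^{-s|\ell|/\Lambda}$, the probability that $\ell$ is alive. Then $\mu(i)\le\nu_i$. Every label that meets $\Gamma_0$ has $y_\ell\le4m^2$. So a point of $\Gamma_0$ with $\mu(i)<1/(4m^2)$ has $\mathbb Ey(i)\le1$. We remove these points from $\Gamma_0$, at a cost of $|\Gamma_0|$. The remaining ones satisfy $1/\mu(i)\le s^3$.

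*Step 1: a process with small jumps.* Give each point a *common clock*, which is a Poisson process of rate $1/\Lambda$ on $[0,s]$. Couple the clocks so that a point is drawn exactly if its clock rings. Give each incidence $i\in\ell$ a *private clock* of the same rate. The private clocks are independent of each other, of the common clocks and of $y$.

Initially all labels are *present*. At time $b$ put $\xi_\ell=e^{-(s-b)|\ell|/\Lambda}$ if $\ell$ is present, and $\xi_\ell=0$ otherwise. Call $i$ *heavy* while $\xi(i)>s^4$. When the common clock of a point that is not heavy rings, remove all labels through it. When the private clock of $(i,\ell)$ rings and $i$ is heavy, remove $\ell$. Ignore all other rings.

Each present label is removed at rate exactly $|\ell|/\Lambda\le2$. So $\xi_\ell$ is a martingale starting at $\mu_\ell$. Each ring removes labels of total $\xi$-weight at most $s^4$.

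Put $y'_\ell=y_\ell$ if $\ell$ is present at time $s$, and $y'_\ell=0$ otherwise. Let $\chi_i$ be the indicator that $i$ is ever heavy. Doob's maximal inequality gives $\mathbb E\chi_i\le\nu_i/s^4$. A label with $y_\ell>0$ can only be removed by a private clock. Conditioning on $y$ and the common clocks, we find
$$\mathbb E\sum_\ell(y_\ell-y'_\ell)\le\frac s\Lambda\sum_i\mathbb E[y(i)\chi_i]\le\frac s\Lambda\sum_i\nu_i\min\Big\{1,\frac{4c_i}{s^4}\Big\}\le\frac2{s\Lambda}\sum_i\nu_i\sqrt{c_i}.$$
Since $|\ell|\le2\Lambda$ and $s\ge m$, it suffices to prove the lemma for $y'$.

*Step 2: counting stars.* A *star at $i$* is an ordered $r$-tuple of labels whose pairwise intersections all equal $\{i\}$. For $i\in\Gamma_0$ and $\ell\ni i$ define
$$F_{i,\ell}(b)=\mu(i)^{1-r}\sum_{(\ell,\ell_2,\dots,\ell_r)\text{ star at }i}\ \prod_{j=2}^r\xi_{\ell_j}(b),\qquad Z_\ell(b)=\sum_{i\in\ell\cap\Gamma_0}F_{i,\ell}(b).$$
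The labels of a star are distinct, so their $y$-values sum to at most $y(i)\le4m^2$. By symmetry,
$$r\sum_{\ell\ni i}y'_\ell F_{i,\ell}(s)\le4m^2\mu(i)^{1-r}\sum_{\text{stars at }i}\ \prod_{j=1}^r\xi_{\ell_j}(s).$$
A star whose labels are all present loses one at rate at least $(\sum_j|\ell_j|-r)/\Lambda$. The last product therefore has mean at most $e^{rs/\Lambda}\prod_j\mu_{\ell_j}\le2\prod_j\mu_{\ell_j}$. Since $r=m^3$,
$$\sum_\ell\mathbb E[y'_\ell Z_\ell(s)]\le\frac8m\sum_i\nu_i. \tag{17}$$

*Step 3: concentration.* Fix $\ell$ and condition on its being present at time $s$. Its removal rate does not depend on the state. So the conditioned process is obtained by suppressing the rings that would remove $\ell$.

For $i\in\ell\cap\Gamma_0$ let $\zeta_i$ be the sum of $\xi_{\ell'}$ over the labels with $\ell'\cap\ell=\{i\}$. Such a label is now removed at a rate between $(|\ell'|-1)/\Lambda$ and $|\ell'|/\Lambda$. Hence $\zeta_i$ has drift at most $\zeta_i/\Lambda$. Its jumps go downward, and their squares, weighted by their rates, sum to at most $2s^4\zeta_i$. Taylor's formula gives
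$$\frac d{db}\mathbb E\zeta_i^{2r}\le\frac{2r}\Lambda\,\mathbb E\zeta_i^{2r}+(2r)^2s^4\,\mathbb E\zeta_i^{2r-1}.$$
Thus $f=(\mathbb E\zeta_i^{2r})^{1/2r}$ satisfies $f'\le f/\Lambda+2rs^4$ and $f(0)\le s^4$. As $r\le s^3$, we get $f\le s^9$ on $[0,s]$.

Every product in $Z_\ell$ has nonnegative drift, so $Z_\ell(b)-Z_\ell(0)$ is at least its martingale part. A ring decreases $Z_\ell$ by at most
$$rs^{3r}\sum_{i\in\ell\cap\Gamma_0}\ \sum_{\substack{\ell'\text{ removed}\\ \ell'\cap\ell=\{i\}}}\xi_{\ell'}\,\zeta_i^{\,r-2}.$$
Each removed label occurs here at most once, and the removed labels have total weight at most $s^4$. By Cauchy–Schwarz, the squared jumps, weighted by their rates, sum to at most $2s^4r^2s^{6r}\sum_i\zeta_i^{2r-3}$. At time $s$ the martingale part therefore has variance at most
$$s\cdot2s^4r^2s^{6r}\cdot2\Lambda\,s^{9(2r-3)}\le\Lambda s^{24r}=\Lambda^{3/2}.$$
Removing the conditioning and using $\sum_\ell\mu_\ell\le\frac2\Lambda\sum_i\nu_i$, we obtain
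$$\sum_\ell\mathbb E\big[y'_\ell\,(Z_\ell(0)-Z_\ell(s))\big]\le4m^2\Lambda^{3/4}\sum_\ell\mu_\ell\le\frac1m\sum_i\nu_i. \tag{18}$$

*Step 4: tuples that are not stars.* Choose $r$ labels through $i$ independently, with probabilities $\mu_\ell/\mu(i)$. Then $F_{i,\ell}(0)$ is the probability of obtaining a star, given that the first label is $\ell$. The probability of not obtaining a star is at most
$$\min\{1,\ r^2e^{2-2s}\rho_i/\mu(i)^2\}\le re^{1-s}\sqrt{\rho_i}/\mu(i).$$
Since $\mathbb Ey'_\ell\le4m^2\mu_\ell$ for $\ell\ni i$,
$$\sum_{i\in\Gamma_0}\sum_{\ell\ni i}\big(1-F_{i,\ell}(0)\big)\,\mathbb Ey'_\ell\le4m^5e^{1-s}\sum_{i\in\Gamma_0}\sqrt{\rho_i}. \tag{19}$$
The left sides of (17), (18) and (19) add up to $\mathbb E\sum_{i\in\Gamma_0}y'(i)$. ∎

### 4.7 Proof of Proposition 4

Take $y$ from Lemma 6 and put $\nu_i=2e^{1-s}a(i)$. Condition on $\Gamma$ and on the arrivals up to $b_1$. Then the hypotheses of Lemma 8 hold: at most $2a(i)$ members of $\mathcal F$ contain $i$, the mean of $y(i)$ is at most $e^{1-s}a(i)$, and $\nu_i\le2em^3\le s^4$ on $\Gamma_0$. By (14), $\mathbb E\sum_i\nu_i\sqrt{c_i}=O(m\Lambda L)$. Lemmas 7 and 8 therefore give
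$$\mathbb E\sum_{i\in\Gamma_0}y(i)=O(\Lambda L).$$

By (14) again, the points with $c_i>m^2$ contribute at most $2em\Lambda\sum_{c_h>m^2}x_h\le2e\Lambda L$ to $\mathbb E\sum_iy(i)$. Every other point outside $\Gamma_0$ has $y(i)\le4m^2$, and one of $q\operatorname{tr}A_i$, $\bar a(i)$, $a(i)$ exceeds $m^2u$. By Markov's inequality, the expected number of such points is at most $3\Lambda L/m^2$.

Hence $\mathbb E\sum_{i\in\Gamma}y(i)=O(\Lambda L)$. Every label in $\mathcal F$ has at least $\Lambda/2$ points, so
$$\mathbb E\operatorname{tr}Y\le\frac2\Lambda\,\mathbb E\sum_{i\in\Gamma}y(i)+O(L)=O(L).$$
This proves Proposition 4, and with it Theorem 1. ∎
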